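# When does noise make minimum and constant dwell-time stability equivalent? A bracket condition for stochastic linear impulsive systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a linear Itô system with periodic impulses, mean-square stability is an eigenvalue test. Under a minimum dwell-time constraint, aperiodic impulse sequences must be considered as well. We determine when the two problems have the same answer for every jump map. For a mean-square stable flow and deterministic impulse times, this happens exactly when the dwell-time is at least a threshold that depends only on the flow. The threshold is finite if and only if the drift and noise matrices satisfy a bracket condition. This condition holds for every drift once one noise matrix has distinct eigenvalues, and it fails for every non-scalar drift when there is no noise. When it fails, even testing all admissible constant dwell-times is insufficient for some jump map. Above the threshold, we obtain lossless matrix inequalities for stability and for stabilization through the jumps. We also give the asymptotics of the threshold for generic systems with one weak noise.

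## 1 Introduction

The stability of a linear impulsive or switched system under a minimum dwell-time constraint is a property of infinitely many matrix products. The standard sufficient condition is the linear matrix inequality (LMI) of Geromel and Colaneri [9]. It has been put in clock-dependent form [2] and extended to stochastic [3, 14], positive [4] and matrix-valued [5] systems. Necessary and sufficient conditions are also known [6, 7, 15], but they use Lyapunov functions whose complexity is not bounded in advance. Protasov and Kamalov [13] showed that, for a stable deterministic mode, only a bounded interval of dwell-times matters, with a length that depends on the mode alone.

For systems with multiplicative noise, Briat [3] gives an exact eigenvalue test under constant dwell-time and a sufficient LMI under minimum dwell-time. In his first example the two give nearly the same values, and he cautions against taking this as a rule. We ask when it is one: *for which flows is the fastest periodic impulse sequence the worst one, whatever the jump map?* To our knowledge, this question has not been considered.

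We answer it for all mean-square stable flows, with deterministic impulse times as in [3]. The property holds exactly for dwell-times $\bar T\ge T^\sharp$, where $T^\sharp$ is the time after which all second moments of the flow decrease. The main result, Theorem 8, is that $T^\sharp$ is finite if and only if a bracket condition holds. Non-scalar deterministic flows never satisfy it, while an arbitrarily weak generic noise enforces it. Above $T^\sharp$, the interval of relevant dwell-times therefore shrinks to one point.

We also find which LMI is then exact. The condition of [3] is lossless for all jump maps only when the drift and noise matrices are scalar. Moving one of its constraints to the other end of the clock interval makes it lossless precisely for $\bar T\ge T^\sharp$. For generic systems with one noise of amplitude $\varepsilon$, the threshold is of order $\log(1/\varepsilon)$ or $\varepsilon^{-2}$, according to whether the slowest mode is real or oscillatory. Both constants are computed.

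Several ingredients come from elsewhere. Iterated commutators describe supports of quantum Markov semigroups [16], and in finite dimension irreducible semigroups improve positivity [8]. For flows that are irreducible over $\mathbb C$, the finiteness of $T^\sharp$ can thus be deduced from Perron–Frobenius theory. That argument covers neither reducible flows nor the converse. For the former we adapt an extreme-ray argument used for positive solutions of the heat equation [11]. The relocated LMI constraint is the analogue of the "swapped" condition for positive systems in [4, Remark 3.8].

**Outline:** Section 2 introduces the bracket condition. Section 3 treats stability, Section 4 stabilization and Section 5 weak noise.

**Notations:** $\mathbb S^n$ is the space of real symmetric matrices, ordered by $\preceq$. For a linear map $\Psi$ on $\mathbb S^n$, the inequality $\Psi\ge0$ means that $\Psi$ preserves positive semidefiniteness, and $\Psi^*$ is the adjoint. The spectral radius is $\rho$. We write $\operatorname{ad}_A(Z)=AZ-ZA$ and $\partial=d/dt$. A matrix is *scalar* if it is a multiple of $I$. All algebras contain $I$.

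## 2 Preliminaries

We consider the system

$$
\begin{aligned}
dx(t)&=Ax(t)\,dt+\textstyle\sum_{i=1}^rE_ix(t)\,dW_i(t),\quad t\ne t_k,\\
x(t_k^+)&=Jx(t_k)+E_dx(t_k)\nu(k),\quad k\ge1,
\end{aligned}\tag{1}
$$

with $x(0)=x_0\in\mathbb R^n$. The Wiener processes $W_i$ and the variables $\nu(k)$ are mutually independent, and each $\nu(k)$ has zero mean and unit variance. The dwell-times $T_k=t_{k+1}-t_k$, with $t_0=0$, are deterministic. The first line of (1) is the *flow*, and $\Phi(t)$ is its fundamental matrix. The model analyzed in [3] has $r=1$.

**Definition 1.** The system (1) is *stable* for a sequence $(T_k)$ if $\mathbb E\|x(t)\|^2\to0$ for every $x_0$. It is stable under constant, minimum or ranged dwell-time if this holds for all sequences with $T_k=\bar T$, $T_k\ge\bar T$ or $T_k\in[T_{\min},T_{\max}]$, respectively. Here $\bar T,T_{\min}>0$.

On $\mathbb S^n$, define

$$
\mathcal A(X)=AX+XA^T+\sum_iE_iXE_i^T,\qquad
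\mathcal J(X)=JXJ^T+E_dXE_d^T,\qquad
\mathcal M(\theta)=e^{\theta\mathcal A}\mathcal J .
$$

We have $e^{t\mathcal A}(X)=\mathbb E[\Phi(t)X\Phi(t)^T]$, and the matrices $X_k=\mathbb E[x(t_k)x(t_k)^T]$ satisfy

$$X_{k+1}=\mathcal M(T_k)X_k,\qquad k\ge1.\tag{2}$$

If $\mathcal A$ is Hurwitz or the dwell-times are bounded, stability is equivalent to $X_k\to0$. In particular, stability under constant dwell-time is equivalent to $\rho(\mathcal M(\bar T))<1$ [3].

Put $m_{x,y}(t)=\mathbb E(y^T\Phi(t)x)^2=y^Te^{t\mathcal A}(xx^T)y$ and

$$T^\sharp=\inf\{t\ge0:\ \dot m_{x,y}(t)\le0\text{ for all }x,y\in\mathbb R^n\}\in[0,\infty].$$

The condition in braces reads $\mathcal Ae^{t\mathcal A}\le0$. It is closed and is preserved by composition with $e^{s\mathcal A}\ge0$. Hence it holds exactly for $t\ge T^\sharp$.

**Definition 2.** Let $\mathfrak B$ be the real associative algebra generated by the matrices $\operatorname{ad}_A^k(E_i)$, $k\ge0$, $1\le i\le r$. The flow satisfies the *bracket condition* if there is $c>0$ such that, for every $x\in\mathbb R^n$,

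$$Ax=Bx\quad\text{for some }B\in\mathfrak B\text{ with }\|B\|\le c .$$

The condition holds if $A\in\mathfrak B$, and it is unchanged when the $E_i$ are multiplied by nonzero constants. If all $E_i$ are scalar, it holds only for scalar $A$.

Let $\mathfrak C$ be the algebra generated by $A$ and the $E_i$. Since $\operatorname{ad}_A$ preserves $\mathfrak B$, conjugation by $e^{sA}$ is an automorphism of $\mathfrak B$, and the spaces $e^{sA}\mathfrak B$, $0<s\le1$, span $\mathfrak C$.

We use the following facts on finite-dimensional algebras over $\mathbb R$ or $\mathbb C$ [12].

- The radical is nilpotent and invariant under automorphisms, and the quotient by it is semisimple.
- Every derivation of a semisimple algebra is inner.
- Let a simple real algebra act on $d$ copies of its simple module. Its commutant is isomorphic to $\mathbb D^{d\times d}$ with $\mathbb D\in\{\mathbb R,\mathbb C,\mathbb H\}$, and the algebra equals its double commutant.

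**Proposition 3.** *We have $A\in\mathfrak B$ in each of the following cases:*

*(a) one of the $E_i$ has $n$ distinct complex eigenvalues;*

*(b) the matrices $A,E_1,\dots,E_r$ have no nontrivial common invariant subspace in $\mathbb C^n$.*

*Proof.* It suffices to work with the complexification of $\mathfrak B$. In case (a), it contains the rank-one spectral projectors $\Pi_j$ of that matrix $E_i$. If $\mu_j$ are the eigenvalues, then $\Pi_j\operatorname{ad}_A(E_i)\Pi_k=(\mu_k-\mu_j)\Pi_jA\Pi_k$, while $\Pi_jA\Pi_j$ is a multiple of $\Pi_j$. So it contains every $\Pi_jA\Pi_k$.

In case (b), which is essentially the result of [8], let $\mathfrak R$ be the radical. Then $\mathfrak R\mathbb C^n$ is a proper common invariant subspace, so $\mathfrak R=0$. Hence $\operatorname{ad}_A=\operatorname{ad}_{A_1}$ on $\mathfrak B$ for some $A_1\in\mathfrak B$. The matrix $A-A_1$ commutes with $\mathfrak B$, and therefore with $A$. It is scalar by Schur's lemma. ◇

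For a linear functional $\ell$ on $\mathfrak C$, put $m_\ell(t)=\mathbb E[\ell(\Phi(t))^2]$. Let $\mathcal L$ be the closure of the set of functionals $\ell_{x,y}(Z)=y^TZx$. This closed cone is invariant under $\ell\mapsto\ell(Z\,\cdot)$ for $Z\in\mathfrak C$. The next lemma is a version of the support description in [16].

**Lemma 4.** *For $t>0$, we have $m_\ell(t)=0$ if and only if $\ell$ vanishes on $e^{tA}\mathfrak B$.*

*Proof.* Let $E_i(s)=e^{-sA}E_ie^{sA}$. Picard iteration for $e^{-tA}\Phi(t)$ shows that $\Phi(t)\in\mathfrak C$. With the Itô isometry, it gives

$$
m_\ell(t)=\sum_{k\ge0}\ \sum_{i_1,\dots,i_k}\int_{0<s_1<\dots<s_k<t}\ell\big(e^{tA}E_{i_k}(s_k)\cdots E_{i_1}(s_1)\big)^2ds .
$$

The integrands are analytic, so the sum is zero if and only if they vanish for all $s\in\mathbb R^k$. The products of the matrices $E_i(s)$ span $\mathfrak B$. ◇

**Lemma 5.** *The bracket condition holds if and only if no nonzero $\ell\in\mathcal L$ vanishes on $\mathfrak B$. In that case $m_\ell(t)>0$ for all $t>0$ and all nonzero $\ell\in\mathcal L$.*

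*Proof.* Let $\|\ell\|_{\mathfrak B}$ be the norm of the restriction of $\ell$ to $\mathfrak B$. Call $Z$ *dominated* if, for some $c$, we have $|y^TZx|\le c\|\ell_{x,y}\|_{\mathfrak B}$ for all $x,y$. By convex separation, this means that each $Zx$ equals $Bx$ for some $B\in\mathfrak B$ with $\|B\|\le c$.

The dominated matrices form an algebra containing $\mathfrak B$, because $Z_1Z_2x=Z_1B_2x=B_1B_2x$. The bracket condition thus says that all of $\mathfrak C$ is dominated, that is, $\|\ell\|\le c\|\ell\|_{\mathfrak B}$ on $\mathcal L$. The first claim follows from compactness of the unit sphere of $\mathcal L$. For the second, apply the first to $\ell(e^{tA}\cdot)$ and use Lemma 4. ◇

The *exponent* of a flow is $\lim_{t\to\infty}t^{-1}\log\mathbb E\|\Phi(t)\|^2$, which is the spectral abscissa of $\mathcal A$. Put $A$ and the $E_i$ in a common block-triangular form with diagonal blocks irreducible over $\mathbb R$. Let $\Gamma$ be the set of exponents of the diagonal flows $\Phi_j$. By the Jordan–Hölder theorem, it does not depend on the form chosen. The semigroup $\mathbb E[\Phi\otimes\Phi]$ is block-triangular with diagonal blocks $\mathbb E[\Phi_j\otimes\Phi_k]$. By the Cauchy–Schwarz inequality, the exponent of the whole flow is therefore $\max\Gamma$.

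## 3 Mean-square stability under the bracket condition

The positive results of this section rest on the following property of the flow, which need not be stable.

**Theorem 6.** *Assume the bracket condition, and let $q$ be a real polynomial that is positive on $\Gamma$. Then $q(\mathcal A)e^{t\mathcal A}\ge0$ for all sufficiently large $t$.*

*Proof.* **Step 1: a cone of moments.** Let $\mathcal V$ be the finite-dimensional space of real solutions of $p(\partial)m=0$, where $p$ is the characteristic polynomial of $\mathcal A$. It contains the $m_{x,y}$. By pointwise convergence, $\ell\mapsto m_\ell$ maps $\mathcal L$ continuously into $\mathcal V$.

By Lemma 5, the set $\{\ell\in\mathcal L:m_\ell(1)=1\}$ is compact. Hence the finite sums of functions $m_\ell$, $\ell\in\mathcal L$, form a closed convex cone $\mathcal U$ with compact base $\{m\in\mathcal U:m(1)=1\}$. In particular, $|\dot m(1)|\le c\,m(1)$ on $\mathcal U$ for some $c>0$, and so

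$$(c\pm\mathcal A)e^{\mathcal A}\ge0.\tag{3}$$

**Step 2: the limit cone.** Let $f$ be a real entire function with $f(\mathcal A)\ge0$. Writing $f(\mathcal A)(xx^T)=\sum_jx_jx_j^T$ gives $f(\partial)m_{x,y}=\sum_jm_{x_j,y}$. By continuity, $f(\partial)\mathcal U\subset\mathcal U$.

It follows that the closed cones $\mathcal U_t=e^{t\partial}\mathcal U$ decrease with $t\ge0$. By (3), they satisfy $(c\pm\partial)\mathcal U_{t+1}\subset\mathcal U_t$. Their intersection $\mathcal U_\infty$ is therefore invariant under $c\pm\partial$.

Let $m$ be an extreme point of the base of $\mathcal U_\infty$. The decomposition $2cm=(cm+\dot m)+(cm-\dot m)$ forces $\dot m$ to be proportional to $m$. Thus $m(t)=e^{\lambda(t-1)}$ for a real $\lambda$.

**Step 3: $\lambda\in\Gamma$.** Write $m=\sum_jm_{\ell_j}$. Let $\Phi'$ and $\Phi''$ be independent copies of $\Phi$, evaluated at independent uniform times in $[0,1]$. Define a seminorm on $\mathfrak C$ by

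$$N(Z)^2=\sum_j\mathbb E\big[\ell_j(\Phi'Z\Phi'')^2\big].$$

By Lemma 4, the supports of $\Phi'$ and $\Phi''$ span $\mathfrak C$. The kernel of $N$ is thus the two-sided ideal $\mathfrak I=\{Z:\ell_j(\mathfrak CZ\mathfrak C)=0\text{ for all }j\}$. Independence of increments gives

$$\mathbb E\big[N(\Phi(t))^2\big]=\int_0^1\!\!\int_0^1m(s+t+s')\,ds\,ds'=Ce^{\lambda t},\qquad C>0.$$

So $\lambda$ is the exponent of the flow acting on $\mathfrak C/\mathfrak I$ by left multiplication. This module is a subquotient of $\mathbb R^{n\times n}\cong(\mathbb R^n)^n$, and its composition factors are among those of $\mathbb R^n$. Hence $\lambda\in\Gamma$.

**Step 4: conclusion.** The linear functional $m\mapsto(q(\partial)m)(1)$ is positive at the extreme points of the base of $\mathcal U_\infty$, hence on this base. The bases of the $\mathcal U_t$ are nested compact sets, so it is positive on them for all large $t$. For these $t$ we obtain $(q(\partial)m_{x,y})(t+1)\ge0$ for all $x,y$. ◇

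### 3.1 Minimum dwell-time

The converse part of the main result will be reduced to a deterministic construction.

**Lemma 7.** *Let $F$ be a non-scalar Hurwitz $2\times2$ matrix over $\mathbb R$ or $\mathbb C$. There exist a matrix $M$ over the same field, $s_0>0$ and $k\ge1$ such that*

$$\sup_{s\ge0}\rho(e^{sF}M)<1<\rho(e^{s_0F}M^k).$$

*Proof.* After a similarity, $F=\mu I+F_0$ with $F_0=\begin{bmatrix}0&1\\\delta^2&0\end{bmatrix}$, $\delta\in\mathbb C$, and $a:=-\operatorname{Re}\mu>b:=|\operatorname{Re}\delta|$. Let $M_0=\begin{bmatrix}1&0\\-2c&1\end{bmatrix}$ with $0<c\le1$, and let $h(s)=\int_0^s\cosh(\tau\delta)\,d\tau$. Then

$$\det(e^{sF_0}M_0^k)=1,\qquad\tfrac12\operatorname{tr}(e^{sF_0}M_0^k)=\cosh(s\delta)-kc\,h(s).\tag{4}$$

The function $\psi(z)=(|z-1|+|z+1|)/2$ is convex, $1$-Lipschitz and minimal at $0$. It satisfies $\psi(\cosh\zeta)=\cosh(\operatorname{Re}\zeta)$. Hence $\rho(e^{sF}M_0)\le1$ if and only if $z(s)=\cosh(s\delta)-c\,h(s)$ satisfies $\psi(z(s))\le\cosh(as)$.

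For $s\le1$ we have $z(s)=(1-cs)\cosh(s\delta)+O(cs^3)$, so $\psi(z(s))\le\cosh(bs)+O(cs^3)$. Also, $\cosh(as)-\cosh(bs)\ge(a^2-b^2)s^2/2$. For $s\ge1$ we have $\psi(z(s))\le(1+cs)\cosh(bs)$. A small $c$ therefore gives $\rho(e^{sF}M_0)\le1$ for all $s\ge0$.

If $h(s_0)\ne0$, then (4) gives $\rho(e^{s_0F}M_0^k)>1$ for some $k$. Take $M=\kappa M_0$ with $\kappa<1$ close to $1$. ◇

**Theorem 8.** *Assume that $\mathcal A$ is Hurwitz. The following statements are equivalent:*

*(i) The flow satisfies the bracket condition.*

*(ii) $T^\sharp<\infty$.*

*(iii) There is $\bar T>0$ such that, for all $J,E_d$, the system (1) is stable under minimum dwell-time $\bar T$ if and only if $\rho(\mathcal M(\bar T))<1$.*

*(iv) There is $\bar T>0$ such that, for all $J$ and for $E_d=0$, the inequality $\sup_{\theta\ge\bar T}\rho(\mathcal M(\theta))<1$ implies stability under minimum dwell-time $\bar T$.*

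*Moreover, a number $\bar T>0$ has the property in (iii) if and only if $\bar T\ge T^\sharp$.*

*Proof.* **Proof that (i) ⇒ (ii).** Since $\Gamma\subset(-\infty,0)$, Theorem 6 applies to $q(z)=-z$.

**Proof that (ii) ⇔ (iii), and of the last claim.** Let $\bar T\ge T^\sharp$. Then $0\le\mathcal M(\theta)\le\mathcal M(\bar T)$ for $\theta\ge\bar T$. By (2), every admissible sequence satisfies $X_{k+1}\preceq\mathcal M(\bar T)^kX_1$. This gives the property in (iii).

Let $\bar T<T^\sharp$. There are $x,y$ with $\dot m_{x,y}(\bar T)>0$. For the jump map

$$J=\mu xy^T,\qquad E_d=0,\tag{5}$$

we have $\rho(\mathcal M(\theta))=\mu^2m_{x,y}(\theta)$. A suitable $\mu$ makes this less than $1$ at $\bar T$ and greater than $1$ at some $\theta>\bar T$.

**Proof that (iii) ⇒ (iv).** This is immediate.

**Proof that (iv) ⇒ (i).** Suppose that (i) fails, and fix any $\bar T>0$. By Lemma 5, some nonzero $\ell=\lim_{N}\ell_{x_N,y_N}$ vanishes on $\mathfrak B$. We use $\ell$ to build an auxiliary flow with a deterministic factor, apply Lemma 7 to that factor, and transfer the resulting jump to (1).

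*Step 1: an auxiliary flow.* Let $\mathfrak C$ act on its dual by $(Z\cdot f)(Z')=f(Z'Z)$, and let $V=\mathfrak C\cdot\ell$. Every element of $\mathfrak B\cdot\ell$ vanishes at $I$, while some element of $V$ does not. So $\mathfrak B\cdot\ell\ne V$.

Choose a basis $(R_j\cdot\ell)$ of $V$. Evaluations span the dual of $V$, so there are $L_i\in\mathfrak C$ with $\ell(L_iR_j)=\delta_{ij}$. The matrix $\pi(Z)$ by which $Z$ acts has entries $\ell(L_iZR_j)$. Therefore

$$\pi(Z)=\lim_{N\to\infty}G_NZH_N\qquad\text{for all }Z\in\mathfrak C,\tag{6}$$

where $G_N$ has rows $y_N^TL_i$ and $H_N$ has columns $R_jx_N$. The action on any subquotient of $V$ also has the form (6), since it is a diagonal block of $\pi$ in a suitable basis.

*Step 2: a deterministic factor.* Let $\mathfrak R$ be the radical of $\mathfrak B$. It is invariant under conjugation by $e^{sA}$, so $\mathfrak RV$ is a $\mathfrak C$-submodule. The image of $\mathfrak B\cdot\ell$ in $V/\mathfrak RV$ is proper, since otherwise $V=\mathfrak B\cdot\ell+\mathfrak R^kV$ for all $k$. This image generates $V/\mathfrak RV$ over $\mathfrak C$. It is thus a $\mathfrak B$-submodule that is not invariant under $A$.

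On $V/\mathfrak RV$, the image of $\mathfrak B$ is semisimple. So $A$ acts as $A_1+A_0$, where $A_1$ belongs to this image and $A_0$ commutes with it. The $\mathfrak B$-isotypic components are then $\mathfrak C$-submodules. Every $\mathfrak B$-submodule is the sum of its intersections with them. Hence one component $V_0$ contains a $\mathfrak B$-submodule that is not invariant under $A_0$.

Restrict everything to $V_0$, and let $\pi$ now denote this action. The algebra $\pi(\mathfrak B)$ is simple, with commutant $\mathfrak D\cong\mathbb D^{d\times d}$. We have $d\ge2$ and $A_0\in\mathfrak D\setminus\pi(\mathfrak B)$, so $A_0$ is not central in $\mathfrak D$. Moreover,

$$\pi(\Phi(t))=\Phi_1(t)e^{tA_0},$$

where $\Phi_1(t)\in\pi(\mathfrak B)$ is the fundamental matrix of the flow with matrices $A_1,\pi(E_i)$. By moving a real scalar from $A_1$ to $A_0$, we may assume that $\Phi_1$ has exponent zero.

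For nonzero $B\in\pi(\mathfrak B)$ and $D\in\mathfrak D$, we have $BD\ne0$, because a simple algebra acts faithfully on the nonzero module $DV_0$. By compactness, $\|BD\|$ is comparable to $\|B\|\|D\|$. In particular, $A_0$ is Hurwitz.

For a jump matrix $\tilde J\in\mathfrak D$, the transition matrix over dwell-times $\theta_j$ is $\Phi_1(\sum_j\theta_j)\prod_je^{\theta_jA_0}\tilde J$. Repeating the dwell-times periodically, we see that the moment maps $\tilde{\mathcal M}$ of the auxiliary system satisfy

$$\rho\Big(\prod_j\tilde{\mathcal M}(\theta_j)\Big)=\rho\Big(\prod_je^{\theta_jA_0}\tilde J\Big)^2.\tag{7}$$

*Step 3: the auxiliary jump.* After a similarity in $\mathbb D^{d\times d}$, the matrix $A_0$ is block upper triangular with a leading $2\times2$ block $F$ that is non-scalar. This block is real if $\mathbb D=\mathbb R$ and complex otherwise. For $\mathbb R$ and $\mathbb C$, this follows from the Jordan form. A quaternion matrix is similar to a complex one [17]. If the latter is $\lambda I$, then $\lambda$ is not real, and conjugation by $\operatorname{diag}(\mathbf j,1,\dots,1)$ replaces its first entry by $\bar\lambda$.

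Take $M,s_0,k$ from Lemma 7 and put $\tilde J=\operatorname{diag}(e^{-\bar TF}M,0)$. Then $e^{\theta A_0}\tilde J=\operatorname{diag}(e^{(\theta-\bar T)F}M,0)$, and (7) gives

$$\sup_{\theta\ge\bar T}\rho(\tilde{\mathcal M}(\theta))<1<\rho\big(\tilde{\mathcal M}(\bar T+s_0)\tilde{\mathcal M}(\bar T)^{k-1}\big).\tag{8}$$

*Step 4: return to (1).* Take $J=H_N\tilde JG_N$ and $E_d=0$, with $G_N,H_N$ as in (6) for $V_0$. By cyclic permutation of factors, any product of maps $\mathcal M(\theta_j)$ has the same spectral radius as the corresponding product of the maps

$$X\mapsto\mathbb E\big[(G_N\Phi(\theta_j)H_N)\,\tilde JX\tilde J^T\,(G_N\Phi(\theta_j)H_N)^T\big].$$

Since $\Phi(\theta)\in\mathfrak C$ and $\mathbb E\|\Phi(\theta)\|^2$ is bounded, these maps converge to $\tilde{\mathcal M}(\theta_j)$ uniformly in $\theta_j$. The spectral radius is uniformly continuous on bounded sets. So (8) holds for $\mathcal M$ when $N$ is large, and a periodic sequence of admissible dwell-times is unstable. As $\bar T$ was arbitrary, (iv) fails. ◇

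### 3.2 Ranged dwell-time

Other choices of $q$ cover unstable flows.

**Theorem 9.** *Assume the bracket condition and $0\notin\Gamma$. There is $T^\flat<\infty$, depending only on the flow, such that the following hold for all $J,E_d$.*

*(a) If $T_{\min}\ge T^\flat$, stability under ranged dwell-time is equivalent to stability for all sequences with $T_k\in\{T_{\min},T_{\max}\}$.*

*(b) If $\Gamma\subset(0,\infty)$ and $T_{\max}\ge T^\flat$, stability under ranged dwell-time is equivalent to $\rho(\mathcal M(T_{\max}))<1$, for any $T_{\min}\in(0,T_{\max}]$.*

*Proof.* Only sufficiency needs a proof. For (a), Theorem 6 with $q(z)=z^2$ makes all $m_{x,y}$ convex on some $[T^\flat,\infty)$. Thus each admissible $\mathcal M(\theta)$ is bounded above by a convex combination of $\mathcal M(T_{\min})$ and $\mathcal M(T_{\max})$. Each admissible product is then bounded above by a convex combination of products of these two maps. If all infinite products of a finite family of matrices tend to zero, they do so uniformly [1]. This proves (a).

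For (b), take $q(z)=z-\beta$ with $0<\beta<\min\Gamma$. There is $\tau>0$ such that $\dot m_{x,y}\ge\beta m_{x,y}$ on $[\tau,\infty)$ for all $x,y$. Lemma 5 and compactness give $\max_{[0,\tau]}m_{x,y}\le Cm_{x,y}(\tau)$ with a uniform $C$. For large $T_{\max}$, it follows that $\mathcal M(\theta)\le\mathcal M(T_{\max})$ for all $\theta\in[0,T_{\max}]$. Now use (2). ◇

### 3.3 Computational aspects

The inequality $\bar T\ge T^\sharp$ can be certified by one symmetric eigenvalue computation. The matrix $G(t)=\mathbb E[\operatorname{vec}\Phi(t)\operatorname{vec}\Phi(t)^T]$ is a second moment of the flow with matrices $I\otimes A$ and $I\otimes E_i$. Since $m_{x,y}=(x\otimes y)^TG(x\otimes y)$, the condition $\dot G(\bar T)\preceq0$ implies $\bar T\ge T^\sharp$. If $\mathcal A$ is Hurwitz and $A\in\mathfrak B$, this condition holds for all large $\bar T$, by Theorem 6 applied to the enlarged flow.

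We next consider clock-dependent conditions on a $C^1$ function $S:[0,\bar T]\to\mathbb S^n$:

$$S(\bar T)\succ0,\qquad\dot S(\tau)+\mathcal A^*(S(\tau))\preceq0,\qquad\mathcal J^*(S(0))\prec S(\bar T).\tag{9}$$

The minimum dwell-time test of [3] adds the constraint $\mathcal A^*(S(\bar T))\prec0$. We call it the *terminal test*. The *initial test* adds $\mathcal A^*(S(0))\prec0$ instead. A test is *lossless at $\bar T$* if it is feasible for all $J,E_d$ for which (1) is stable under minimum dwell-time $\bar T$.

**Theorem 10.** *Assume that $\mathcal A$ is Hurwitz, and let $\bar T>0$.*

*(a) Feasibility of the terminal test implies feasibility of the initial test, which implies stability under minimum dwell-time $\bar T$.*

*(b) The initial test is lossless at $\bar T$ if and only if $\bar T\ge T^\sharp$.*

*(c) The terminal test is lossless at $\bar T$ if and only if $A$ and all $E_i$ are scalar.*

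*Proof.* Write $P=S(\bar T)$ and $Q=S(0)$. By (9), $e^{\tau\mathcal A^*}S(\tau)$ is nonincreasing, so $Q\succeq e^{\bar T\mathcal A^*}P\succ0$.

**Proof of (a).** Given a solution of the terminal test, the function $e^{(\bar T-\tau)\mathcal A^*}P$ solves the initial test. Given a solution of the initial test, we have $e^{\theta\mathcal A^*}P\preceq e^{(\theta-\bar T)\mathcal A^*}Q\preceq Q$ for $\theta\ge\bar T$. Hence $\mathcal M(\theta)^*P\preceq\mathcal J^*Q\prec P$, and $\operatorname{tr}(PX_k)$ decays geometrically.

**Proof of (b).** Let $\bar T\ge T^\sharp$, and let (1) be stable. Choose $P_0\succ0$ with $\mathcal M(\bar T)^*P_0\prec P_0$, and $P_1\succ0$ with $\mathcal A^*P_1=-I$. Since $\mathcal A^*e^{\bar T\mathcal A^*}P_0\preceq0$, the function $e^{(\bar T-\tau)\mathcal A^*}(P_0+\eta P_1)$ solves the initial test for small $\eta>0$.

Let $\bar T<T^\sharp$, and choose $m=m_{x,y}$ with $\dot m(\bar T)>0$. Its maximum on $[\bar T,\infty)$ is attained at some $\theta_*>\bar T$. The system with jump (5) is stable under minimum dwell-time $\bar T$ whenever $\mu^{-2}>m(\theta_*)$.

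Suppose that the initial test is feasible for all such $\mu$. Normalize by $x^TQx=\mu^{-2}$, so that $P\succ yy^T$. The function $v(s)=x^T(e^{s\mathcal A^*}Q)x$ belongs to $\mathcal V$, is nonincreasing, and satisfies $v(s)\ge m(\bar T+s)$. Therefore

$$m(\theta_*)\le v(s)\le\mu^{-2}\qquad\text{for }0\le s\le\theta_*-\bar T .$$

Letting $\mu^{-2}\downarrow m(\theta_*)$ shows that the finite-dimensional space $\mathcal V$ contains a nonzero constant. This is impossible, since $\mathcal A$ is Hurwitz.

**Proof of (c).** For scalar matrices, $T^\sharp=0$ and both additional constraints are automatic, so (b) applies. Conversely, let the terminal test be lossless. By (a), (b) and Theorem 8, we have $\bar T\ge T^\sharp$ and the bracket condition holds.

Suppose that some $E_i$ is not scalar, and choose $x,y$ with $y^Tx=0\ne y^TE_ix$. The bracket condition makes $\mathfrak Bx$ invariant under $A$. By Lemma 4, $\mathfrak Bx$ is then the range of $X=e^{\bar T\mathcal A}(xx^T)$. In particular, $m_{x,y}(\bar T)>0$.

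Use the jump (5) with $\mu^{-2}\downarrow m_{x,y}(\bar T)$, and normalize as above. Then

$$0\le\operatorname{tr}\big((P-yy^T)X\big)\le\mu^{-2}-m_{x,y}(\bar T)\to0 .$$

Since $P-yy^T\succ0$, its bilinear form tends to zero on $\mathfrak Bx$. This space contains $x$, $Ax$ and all $E_jx$. Hence $x^T\mathcal A^*(P)x\to\sum_j(y^TE_jx)^2>0$, a contradiction. So all $E_i$ are scalar, and the bracket condition makes $A$ scalar. ◇

### 3.4 Application to switched systems

**Corollary 11.** *Consider a system that switches at deterministic times between finitely many flows. Assume that each has a Hurwitz generator $\mathcal A_j$ and satisfies the bracket condition. Let $\bar T>0$ be at least each of their thresholds. The system is stable under minimum dwell-time $\bar T$ if and only if it is stable for all signals that change mode exactly every $\bar T$ time units. For two modes, this means $\rho(e^{\bar T\mathcal A_2}e^{\bar T\mathcal A_1})<1$.*

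*Proof.* We have $0\le e^{\theta\mathcal A_j}\le e^{\bar T\mathcal A_j}$ for $\theta\ge\bar T$. Shortening each dwell-time to $\bar T$ can thus only increase the second moment at the switches. Signals with finitely many switches are stable because each mode is. ◇

### 3.5 Examples

**Example 12.** Take $r=1$, the drift $A=\begin{bmatrix}-1&0\\1&-2\end{bmatrix}$ of the first example in [3], and $E_1=\operatorname{diag}(\kappa_1,\kappa_2)$ with $\kappa_1^2<2$ and $\kappa_2^2<4$. This flow is reducible, with $\Gamma=\{\kappa_1^2-2,\kappa_2^2-4\}$. It satisfies the bracket condition if and only if $\kappa_1\ne\kappa_2$.

The agreement observed in [3], where $\kappa_1=\kappa_2$, therefore depends on the jump map chosen there. Any difference between the two intensities makes the two notions of stability agree for all jump maps beyond a finite dwell-time.

**Example 13.** Let $\Omega=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$, $A=-(a+\sigma^2/2)I+\omega\Omega$ and $E_1=\sigma\Omega$, with $r=1$ and $a,\sigma>0$. Then $\Phi(t)=e^{-at}\exp((\omega t+\sigma W_1(t))\Omega)$. For unit vectors, $m_{x,y}(t)=\frac12e^{-2at}(1+e^{-2\sigma^2t}\cos(2\omega t+\phi))$, where $\phi$ is arbitrary. Hence

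$$T^\sharp=\frac1{4\sigma^2}\log\frac{(a+\sigma^2)^2+\omega^2}{a^2}.$$

Take $a=\sigma=1$ and $\omega=0$, so that $T^\sharp\approx0.347$. Take $E_d=0$ and the matrix $J=\begin{bmatrix}2&1\\1&3\end{bmatrix}$ of [3], and put $\xi=e^{-2\bar T}$. In an orthonormal eigenbasis of $J$, the restriction of $\mathcal M(\bar T)$ to diagonal matrices has trace $7.5\,\xi(1+\xi)$ and determinant $25\xi^3$. The remaining eigenvalue is $5\xi^2$.

By Theorem 8, the exact minimum dwell-time corresponds to the smallest positive root of $25\xi^3-7.5\,\xi(1+\xi)+1$. It is approximately $1.043$, and the initial test recovers it. In the terminal test, symmetry allows $P=\operatorname{diag}(1+b,1-b)$, and the additional constraint is $|b|<1/2$. Feasibility then requires $\rho(J)^2\xi(2+\xi)<3$, which gives approximately $1.110$.

The ratio of the two values can be arbitrarily large. Take $\omega=0$ and $J=\operatorname{diag}(\mu,0)$ with $\mu^2>2$, and let $\sigma\to\infty$. The exact value tends to $\log(\mu^2/2)/(2a)$. The terminal test forces $|b|<a/(a+\sigma^2)\to0$, so its value tends to $\log(\mu^2)/(2a)$.

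## 4 Mean-square stabilization through the jumps

We now keep the flow uncontrolled and use the controlled jump of [3],

$$x(t_k^+)=Jx(t_k)+B_1u_k+E_dx(t_k)\nu_1(k)+B_2u_k\nu_2(k),$$

where $\nu_1,\nu_2$ are independent sequences of the same type as $\nu$. An input is *admissible* if each $u_k$ is square-integrable and measurable with respect to the history before the $k$-th jump.

**Theorem 14.** *Assume that $\mathcal A$ is Hurwitz, and let $\bar T>0$ satisfy $\bar T\ge T^\sharp$. The following statements are equivalent:*

*(i) Some feedback $u_k=Kx(t_k)$ makes the system stable under minimum dwell-time $\bar T$.*

*(ii) For the constant dwell-time $\bar T$ and each $x_0$, some admissible input gives $\mathbb E\|x(t_k)\|^2\to0$.*

*(iii) There is $\Sigma=\begin{bmatrix}X&U^T\\U&Z\end{bmatrix}\succeq0$ with $X\succ0$ such that*

$$\mathcal F(\Sigma):=e^{\bar T\mathcal A}\big([J\ \ B_1]\Sigma[J\ \ B_1]^T+E_dXE_d^T+B_2ZB_2^T\big)\prec X .$$

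*In that case, $K=UX^{-1}$ is a suitable gain.*

*Proof.* Clearly (i) implies (ii). Assume (ii). Let $\Sigma_k$ be the second moment of $(x(t_k),u_k)$, summed over the standard basis of initial conditions, and let $X_k$ be its leading block. Then $X_{k+1}=\mathcal F(\Sigma_k)$, $X_1=e^{\bar T\mathcal A}(I)\succ0$ and $X_k\to0$. For $\Sigma=\sum_{k=1}^N\Sigma_k$ and large $N$, we get $\mathcal F(\Sigma)=X-X_1+X_{N+1}\prec X$. This is (iii).

Assume (iii), and put $K=UX^{-1}$. A Schur complement gives $\Sigma\succeq[I\ \ K^T]^TX[I\ \ K^T]$. The closed-loop moment map is positive and satisfies $\mathcal M(\bar T)X\preceq\mathcal F(\Sigma)\prec X$, so its spectral radius is less than $1$. Since $\bar T\ge T^\sharp$, it dominates $\mathcal M(\theta)$ for all $\theta\ge\bar T$. This gives (i). ◇

Above the threshold, nonlinear feedback, memory and advance knowledge of the impulse times therefore do not enlarge the class of stabilizable systems.

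## 5 Application to systems with weak noise

Let $n\ge2$, $r=1$ and $E_1=\varepsilon E$. Assume that $A$ is Hurwitz with simple eigenvalues $\lambda_j$, ordered by nonincreasing real part. Choose right and left eigenvectors with $w_j^Tv_k=\delta_{jk}$, conjugate for conjugate eigenvalues, and put $e_{jk}=w_j^TEv_k$.

**Theorem 15.** *In this setting, assume that $e_{1j}e_{j1}\ne0$ for all $j\ge2$, and let $\varepsilon\downarrow0$.*

*(a) If $\lambda_1$ is real and $g:=\lambda_1-\operatorname{Re}\lambda_2>0$, then*

$$T^\sharp=\frac2g\log\frac1\varepsilon+O(1).$$

*(b) If $\lambda_2=\bar\lambda_1$ and all other eigenvalues have smaller real part, then*

$$\varepsilon^2T^\sharp\to\frac1\Delta\log\frac{|\lambda_1|}{|\operatorname{Re}\lambda_1|},\qquad\Delta=2(\operatorname{Im}e_{11})^2+|e_{12}|^2 .$$

*Proof.* We use analytic perturbation theory [10] for $\mathcal A_\varepsilon=\mathcal A_0+\varepsilon^2E(\cdot)E^T$. The map $\mathcal A_0$ is diagonalizable, with eigenvalues $\lambda_j+\lambda_k$, $j\le k$. All estimates below are uniform over real $x,y$ whose norms lie between fixed positive constants. Put $x_j=w_j^Tx$ and $y_j=v_j^Ty$, and write $m_\varepsilon$ for $m_{x,y}$.

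**The dominant terms.** Let $D=\{1\}$ in case (a) and $D=\{1,2\}$ in case (b). For $j\le k$ in $D$, the eigenvalue $\lambda_j+\lambda_k$ is simple. Its perturbation $\gamma_{jk}$ contributes $(2-\delta_{jk})e^{\gamma_{jk}t}P_{jk}(x)Q_{jk}(y)$ to $m_\varepsilon(t)$. Here $P_{jk}$ and $Q_{jk}$ are quadratic forms, and

$$P_{jk}(x)=x_jx_k+\varepsilon^2R_{jk}(x)+O(\varepsilon^4).$$

Let $x'=\sum_{j\notin D}x_jv_j$ and $h_j(s)=e^{-\lambda_js}w_j^TEe^{sA}x'$. The eigenvector equation at order $\varepsilon^2$ gives

$$\frac d{ds}\Big[e^{-(\lambda_j+\lambda_k)s}R_{jk}(e^{sA}x')\Big]=-h_j(s)h_k(s),$$

so $R_{jk}(x')=\int_0^\infty h_jh_k\,ds$.

Put $p(x)=|x_1|^2+\varepsilon^2\int_0^\infty|h_1|^2ds$. Since the $e_{1j}$, $j\ge2$, are nonzero and the $\lambda_j$ are distinct, the integral is positive definite in $x'$. So $p(x)$ is comparable to $|x_1|^2+\varepsilon^2$. As $R_{jk}(x)-R_{jk}(x')=O(|x_1|)$, we obtain

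$$P_{jk}(x)=x_jx_k+\varepsilon^2\int_0^\infty h_jh_k\,ds+O(\varepsilon\,p(x)).\tag{10}$$

The transposed flow gives the same description of $Q_{jk}(y)$, with a function $\tilde p(y)$. Put $\chi=p(x)\tilde p(y)$, and note that $\chi\ge c\varepsilon^4$ for some $c>0$.

**Proof of (a).** Let $t\le1/\varepsilon$ and $\eta=e^{-gt/2}$. By (10), the dominant eigenvalue contributes $2\lambda_1e^{2\lambda_1t}\chi(1+O(\varepsilon))$ to $\dot m_\varepsilon(t)$.

Split the other eigenvalues of $\mathcal A_0$ into those with real part greater than $2\lambda_1-2g$ and the rest. The largest real parts in these groups are $\beta=2\lambda_1-g$ and $\beta=2\lambda_1-2g$. For either group, the Riesz projector satisfies $\Pi_\varepsilon=\Pi_0+O(\varepsilon^2)$. After a similarity $I+O(\varepsilon^2)$, the restricted generator is an $O(\varepsilon^2)$ perturbation of a diagonalizable one. Hence

$$\mathcal A_\varepsilon e^{t\mathcal A_\varepsilon}\Pi_\varepsilon=\mathcal A_0e^{t\mathcal A_0}\Pi_0+O(\varepsilon e^{\beta t}).$$

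The first group involves only the index pairs $(1,j)$. For this group, $\Pi_0(xx^T)=O(\sqrt{p(x)})$ and $(\Pi_\varepsilon-\Pi_0)(xx^T)=O(\varepsilon\sqrt{p(x)})$. The analogous bounds hold for the adjoint projectors applied to $yy^T$. Adding the three contributions gives

$$e^{-2\lambda_1t}\dot m_\varepsilon(t)=2\lambda_1\chi+b+O\big(\varepsilon(\chi+\eta^4)\big),\tag{11}$$

where

$$b=e^{-2\lambda_1t}\dot m_0(t)-2\lambda_1x_1^2y_1^2=O(\eta^2\sqrt\chi+\eta^4).$$

First choose $t$ so that $\eta=\varepsilon/K$, with $K$ a large constant. Then $b=O(\chi/K^2)$, and (11) is negative for all unit $x,y$ and small $\varepsilon$. Thus $T^\sharp\le(2/g)\log(K/\varepsilon)$.

Next choose $t$ so that $\eta=K\varepsilon$, and put $\alpha=(1-\operatorname{Re}\lambda_2)/g>1$. There are $x,y$ with norms of order one, $x_1=\eta$ and $y_1=\alpha\eta$, such that

$$y^Te^{sA}x=\alpha\eta^2e^{\lambda_1s}+(1-\alpha)e^{s\operatorname{Re}\lambda_2}\cos\big((s-t)\operatorname{Im}\lambda_2\big).$$

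This function and its derivative both equal $\eta^2e^{\lambda_1t}$ at $s=t$. So $e^{-2\lambda_1t}\dot m_0(t)=2\eta^4$, while $\chi-x_1^2y_1^2=O(\eta^4/K^2)$. The right side of (11) is then $\eta^4(2+O(K^{-2})+O(\varepsilon))>0$. Thus $T^\sharp>(2/g)\log(1/(K\varepsilon))$.

**Proof of (b).** First-order perturbation gives

$$\gamma_{11}=2\lambda_1+\varepsilon^2e_{11}^2+O(\varepsilon^4),\qquad\gamma_{12}=2\operatorname{Re}\lambda_1+\varepsilon^2(|e_{11}|^2+|e_{12}|^2)+O(\varepsilon^4).$$

Hence $\gamma_{12}-\operatorname{Re}\gamma_{11}=\varepsilon^2\Delta+O(\varepsilon^4)$. Since $x_2=\bar x_1$ and $h_2=\bar h_1$, equation (10) gives $P_{12}=(1+O(\varepsilon))p$ and $|P_{11}|,|P_{22}|\le(1+O(\varepsilon))p$. The same holds for the $Q_{jk}$ and $\tilde p$.

Fix $\tau>0$ and let $t=\tau/\varepsilon^2$. The contribution of the non-dominant eigenvalues is exponentially small relative to $e^{\gamma_{12}t}\chi$. Therefore

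$$\dot m_\varepsilon(t)\le4e^{\gamma_{12}t}\chi\big(\operatorname{Re}\lambda_1+|\lambda_1|e^{-\Delta\tau}+o(1)\big).$$

Equality holds, up to the term $o(1)$, when $x_j=y_j=0$ for $j\ge3$ and the argument of $x_1y_1$ is suitably chosen. So for small $\varepsilon$ we have $t\ge T^\sharp$ if $\operatorname{Re}\lambda_1+|\lambda_1|e^{-\Delta\tau}<0$, and $t<T^\sharp$ if this number is positive. ◇

In Example 13 with $\omega\ne0$ and $\varepsilon=\sigma$, we have $e_{11}=\pm\mathrm i$ and $e_{12}=0$. The hypothesis on $e_{12}$ fails there, but the explicit threshold still agrees with the formula in (b).

## 6 Conclusion

For a mean-square stable flow and deterministic impulse times, the bracket condition decides whether minimum and constant dwell-time stability eventually coincide for all jump maps. Above the resulting threshold, stability is an eigenvalue problem, the initial clock-dependent test is lossless, and stabilization through the jumps is one finite LMI problem.

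Below the threshold the eigenvalue test fails for some jump maps, although it may remain exact for a particular one. We have not treated impulse times that depend on the noise, or feedback acting on the flow. In the latter case the threshold itself depends on the controller.
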